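# On the trajectories of the modes of a Gaussian mixture

Claude

*Autonomous unpublished manuscript*

## Abstract

In one dimension, the number of modes of a Gaussian kernel density estimate cannot increase with the bandwidth. In higher dimensions modes can be created, and we ask what restricts their behaviour across scales. Fix a dimension $D\ge 2$, a compact interval of positive scales, and finitely many continuous paths, each with a scale of birth and a scale of death. We construct a finite set of equally weighted points whose Gaussian blurring has one mode following each path to any given accuracy, born and annihilated at exactly the given scales. It has one further, distant mode, and no other mode anywhere in $\mathbb R^D$ at any scale in the interval.

In particular, on such an interval the number of modes can be any positive integer-valued step function of the bandwidth, apart from its values at the jumps. The proof uses complex exponential solutions of the diffusion equation. It gives no bound on the number of points, and the modes it produces may be very shallow.

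**Keywords:** Gaussian mixtures, scale space, mode creation, mode trees, kernel density estimation, diffusion equation.

## 1 Introduction

Carreira-Perpiñán and Williams (2003a) conjectured that a mixture of $M$ isotropic Gaussians has at most $M$ modes. They proved this on the line, using the fact that one-dimensional blurring creates no modes. For higher dimensions they raised the possibility that delta mixtures behave better under blurring than general images do, and suggested specialising Morse theory to them. A three-point example soon disproved the conjecture (Carreira-Perpiñán and Williams, 2003b), but it left open the question behind it. Which patterns of creation, motion and annihilation can the modes of a blurred point set display?

We show that for $D\ge2$, on a compact range of positive scales, every finite pattern occurs, up to an arbitrarily small error in position and one additional mode. Making a mode follow a path is within reach of known approximation theorems. The difficulty is to exclude all other modes, in the whole space and at all the scales at once.

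Section 2 states and proves the theorem. Section 3 compares it with earlier work, and section 4 gives consequences for density estimation and clustering.

## 2 The theorem

Let $G_s(x)=(2\pi s)^{-D/2}e^{-|x|^2/2s}$ be the Gaussian kernel of scale $s=\sigma^2$. Blurring the centroids $\mu_1,\dots,\mu_M\in\mathbb R^D$ gives
$$p(x;s)=\frac1M\sum_{m=1}^M G_s(x-\mu_m).$$
A *mode* at scale $s$ is a local maximum of $p(\cdot\,;s)$. Throughout, $I=[s_0,s_1]$ with $0<s_0<s_1<\infty$.

**Theorem 2.1.** *Let $D\ge2$ and $\varepsilon>0$. For $j=1,\dots,J$, let $\gamma_j:I\to\mathbb R^D$ be continuous, and let $(\alpha_j,\beta_j)$ be a bounded interval that meets $I$ and has neither endpoint in $\{s_0,s_1\}$. Then there are finitely many distinct centroids, and continuous maps $x^0:I\to\mathbb R^D$ and $x^j:(\alpha_j,\beta_j)\cap I\to\mathbb R^D$, such that:*

1. *$|x^0(s)|>1/\varepsilon$, and $|x^j(s)-\gamma_j(s)|<\varepsilon$ wherever $x^j$ is defined.*
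2. *For every $s\in I$, the modes of $p(\cdot\,;s)$ in $\mathbb R^D$ are exactly $x^0(s)$ and the points $x^j(s)$ with $\alpha_j<s<\beta_j$. These points are distinct and the Hessian is negative definite at each.*

Call a function *caloric* if $\partial_su=\frac12\Delta u$. The operators $\nabla$, $\nabla^2$ and $\Delta$ always act on the space variables.

The idea of the proof is to use caloric functions of the form $\operatorname{Re}(Ew)$, where $E$ is a rapidly varying complex exponential. The diffusion equation then hardly restricts how the amplitude $w$ depends on $s$. Modes can occur only near points where $w$ and $\nabla w$ both vanish. This is $2D$ real conditions on the $D+1$ variables $(x,s)$, so for $D\ge2$ we can arrange that it happens only along the given paths. On each path we place a model that switches one mode on and off. We then extend the control to the whole space, and finally pass to a finite point set.

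### 2.1 Necessity of the conditions

The theorem fails for $D=1$, where the number of modes is nonincreasing in $s$ (Silverman, 1981). The range of scales must be restricted, since a finite point set has one mode near each centroid for small $s$ and a single mode for large $s$. An error in position must be allowed, since the path of a nondegenerate mode is real-analytic. Lastly, $p(\cdot\,;s)$ has a mode even when no interval $(\alpha_j,\beta_j)$ contains $s$, so a statement of this generality needs the additional mode $x^0$. Section 2.8 gives a setting in which it can be omitted.

### 2.2 Regular patterns of modes are stable

Call $(x,s)$ a *candidate* of $u$ if $\nabla u=0$ and $\nabla^2u\preceq0$ there. Every mode is a candidate. A candidate is a *fold* if $s$ is interior to $I$, the kernel of $\nabla^2u$ is spanned by one unit vector $e$, and
$$\partial_e^3u\ne0,\qquad \partial_s\partial_eu\neq0 .$$
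A fold is not a mode, because $u$ has an inflection along $e$. A candidate is *regular* if it is a fold or $\nabla^2u\prec0$. These notions are unaffected if we multiply $u$ by a smooth positive function of $s$, or use moving coordinates $N(x-\gamma(s))$.

For compact $K\subset\mathbb R^D$ put
$$\|u\|_K=\sup_{K\times I}\big(|\nabla u|+|\nabla^2u|+|\nabla^3u|+|\partial_s\nabla u|\big).$$
Matrices carry the operator norm. The following fact is standard.

**Lemma 2.2.** *Let $u$ be smooth near $K\times I$, and suppose that its candidates in $K\times I$ are regular and lie over the interior of $K$. Then they form finitely many disjoint arcs. Each arc is a continuous graph over an interval of scales, ends at folds or at endpoints of $I$, and consists of nondegenerate modes apart from the folds. The same holds for every smooth $\tilde u$ with $\|\tilde u-u\|_K$ small enough. Its arcs and folds correspond bijectively to those of $u$ and depend continuously on $\tilde u$.*

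*Proof.* Near a nondegenerate mode, apply the implicit function theorem. Near a fold, maximise $\tilde u$ over the directions orthogonal to $e$, in which it is strictly concave. This leaves a function of one coordinate $t$ and of $s$, whose $t$-derivative we call $\phi(t,s)$. Candidates correspond to zeros of $\phi$ with $\phi_t\le0$.

On a small box, $\phi_{tt}$ and $\phi_s$ have fixed signs and are bounded away from zero, for all $\tilde u$ near $u$. So the extreme value of $\phi(\cdot,s)$ is strictly monotone in $s$ and vanishes at a single scale, which gives a fold. On one side of that scale $\phi(\cdot,s)$ has no zeros. On the other it has two simple zeros, exactly one of which is a mode.

Finitely many such neighbourhoods cover the candidates of $u$. Outside them, $|\nabla u|+\max(\lambda_{\max}(\nabla^2u),0)$ has a positive lower bound, so $\tilde u$ has no candidates there. □

We now fix some conventions. We may assume $J\ge1$. Moving the paths by less than $\varepsilon/2$, we make them polynomial, with $\gamma_j(s)\ne\gamma_k(s)$ for $j\ne k$ and $s\in I$. Generic small translations achieve the latter, because a polynomial curve has measure zero in $\mathbb R^D$. Choose $r_1<\min(\varepsilon/2,1)$ so that the *tubes*
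$$\{(x,s):s\in I,\ |x-\gamma_j(s)|<r_1\}$$
have disjoint closures, and fix $R>1+\max_{j,s}|\gamma_j(s)|$.

To obtain exact lifetimes, we treat those $\alpha_j,\beta_j$ that lie inside $I$ as parameters. They form a vector $\lambda$, which ranges over a closed cube of half-width $\varepsilon_1$ centred at the required value $\lambda^*$. We take $\varepsilon_1$ so small that they stay inside $I$ and $\alpha_j<\beta_j$. Everything constructed below depends continuously on $\lambda$, and all approximations are uniform in $\lambda$.

A family $u=u_\lambda$ is *good on $K$* if, for each $\lambda$:

- its candidates in $K\times I$ are regular and lie in the tubes;
- those in tube $j$ form a single arc, which begins at a fold exactly when $\alpha_j\in I$ and ends at a fold exactly when $\beta_j\in I$;
- the scales of the folds differ from the corresponding entries of $\lambda$ by less than $\varepsilon_1$.

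When $K$ is compact and the tubes lie over its interior, goodness survives small perturbations, by lemma 2.2 and compactness of the cube.

### 2.3 A wave with a single fold

Write $x=(x_1,y,x_D)$, where $y\in\mathbb R^{D-2}$ is absent if $D=2$. For $b\in[1,2]$ define
$$\zeta=e_1+ib\,e_D,\qquad \delta=b^2-1,\qquad z=x_1+ix_D/b,\qquad X=X(x)=(z,y)\in\mathbb C^{D-1}.$$
Dot products are bilinear, so $\zeta\cdot\zeta=-\delta$. The map $x\mapsto X$ is injective. The polynomials annihilated by $\zeta\cdot\nabla$ are exactly the polynomials in $X$. We write $C_\ell(X)=\sum_kX_k^\ell$.

Let $A=\zeta\cdot\nabla+\frac12\Delta$. If $Aq=0$, then $v=\operatorname{Re}(e^{\zeta\cdot x}q)$ satisfies $\Delta v=-\delta v$.

Every complex polynomial $f$ on $\mathbb R^{D-1}$ has a unique polynomial extension $q=\mathcal Ef$ with $Aq=0$ and $q|_{x_D=0}=f$. Indeed, if $Aq=0$, the top homogeneous part of $q$ is a polynomial in $X$, so it is determined by its restriction. Hence $q\mapsto(Aq,\,q|_{x_D=0})$ is injective. Counting dimensions, it maps the polynomials of degree at most $\ell$ onto the pairs of degrees at most $\ell-1$ and $\ell$. Thus $\mathcal Ef$ depends continuously on $b$, and its top part is the top part of $f$ evaluated at $X$.

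Call a point *safe* for a real function $v$ if, at that point,
$$\nabla v\ne0\qquad\text{or}\qquad|\nabla^2v\;e_D|>|\Delta v| .$$
A safe point is not a candidate, because the norm of a semidefinite matrix is at most the modulus of its trace.

**Lemma 2.3.** *There is $c_0>0$ such that, for all $b$ close enough to $1$ and every complex $C^2$ function $w$, each point at which*
$$|\zeta\cdot\nabla w|+|\nabla^2w|<c_0\big(|w|+|\nabla w|\big)\tag{1}$$
*is safe for $\operatorname{Re}(e^{\zeta\cdot x}w)$.*

*Proof.* Otherwise there are counterexamples with $b\to1$ and $c_0\to0$. Translate each point to the origin, absorbing the resulting constant factor into $w$, and normalise so that $|w|+|\nabla w|=1$ there. A subsequence of the second-order Taylor polynomials of $w$ converges to a nonzero function $a_0+a_1z+a\cdot y$, where now $b=1$.

The function $v=\operatorname{Re}\big(e^z(a_0+a_1z+a\cdot y)\big)$ is harmonic, so $\nabla v(0)=0$ and $\nabla^2v(0)e_D=0$. The first equation gives $a_0+a_1=0$ and $\operatorname{Re}a=0$. The second gives $a_0+2a_1=0$ and $\operatorname{Im}a=0$. So all the coefficients vanish, a contradiction. □

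**Lemma 2.4.** *For every $b>1$ close enough to $1$, there are $\tau_0>0$ and a cubic polynomial $f$ with top part $C_3$ for which the following holds. Put $q=\mathcal Ef$ and let $\tau\in[-\tau_0,\tau_0]$ play the role of the scale. Then the candidates in $\mathbb R^D$ of*
$$v(x,\tau)=\operatorname{Re}\big(e^{\zeta\cdot x}(q(x)-\tau)\big)$$
*are exactly one fold at $(0,0)$ and one nondegenerate mode for each $\tau>0$.*

*Proof.* Consider first $b=1$ and $f=C_3$. Then $\mathcal Ef=z^3+\sum_k(y_k^3+3iy_kx_D)$, and we obtain the harmonic function
$$v_1=\operatorname{Re}(e^zz^3)+e^{x_1}\sum_k\big(y_k^3\cos x_D-3y_kx_D\sin x_D\big).$$
At a candidate of $v_1$, both the gradient and the Hessian vanish. The derivatives in $y_k$ give $y_k\cos x_D=0$ and $y_k^2\cos x_D=x_D\sin x_D$, which force $y_k=0$. The first two derivatives of $e^zz^3$ must then vanish, so $z=0$. Thus the origin is the only candidate.

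The Taylor series of $v_1$ begins with the harmonic cubic
$$S=x_1^3-3x_1x_D^2+\sum_k(y_k^3-3y_kx_D^2).$$
The matrix $\nabla^2S(x)$ has trace zero and has $6x_1$, $6y_k$ and $-6x_D$ among its entries. So for some $c>0$,
$$\lambda_{\max}(\nabla^2S(x))\ge c|x|.\tag{2}$$

Next, send each complex polynomial $g$ of degree at most $2$ to the value, gradient and trace-free part of the Hessian of $\operatorname{Re}(e^{\zeta\cdot x}\mathcal Eg)$ at $0$. For $b=1$ this real-linear map is onto. To see this, let $\mathcal Eg$ run through
$$1,\quad z,\ iz,\ y_k,\quad z^2,\ iz^2,\ zy_k,\ izy_k,\quad y_ky_l\ (k\ne l),\quad y_k^2+ix_D .$$
The lowest-order terms of the resulting functions span the harmonic polynomials of degree at most $2$; the last choice gives $y_k^2-x_D^2$.

The map therefore has a uniformly bounded right inverse for $b$ near $1$. So we can choose $f=C_3+g_b$, with $g_b\to0$ as $b\downarrow1$, such that $v_b=\operatorname{Re}(e^{\zeta\cdot x}\mathcal Ef)$ satisfies
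$$v_b(0)=\delta,\qquad\nabla v_b(0)=0,\qquad\nabla^2v_b(0)=-\kappa(\mathrm{Id}-e_1e_1^T),\qquad\kappa=\frac{\delta^2}{D-1}.$$
The trace of the Hessian comes out correctly because $\Delta v_b=-\delta v_b$.

We claim that the origin is the only candidate of $v_b$ when $b$ is close to $1$. For large $|x|$ we have $|\nabla q|\ge c|x|^2$ and $|\zeta\cdot\nabla q|+|\nabla^2q|=O(|x|)$, uniformly in $b$. By lemma 2.3, all candidates lie in a fixed ball. Suppose there are candidates $re$, with $r>0$ and $|e|=1$, along a sequence $b\downarrow1$. Then $r\to0$, because $v_b\to v_1$ with all derivatives on compact sets. From
$$0\succeq\nabla^2v_b(re)=-\kappa(\mathrm{Id}-e_1e_1^T)+\nabla^2S(re)+o(r)$$
and (2), we get $r=O(\kappa)$.

Let $\phi(t)=\partial_e^2v_b(te)$. Then $\phi(0)\le0$, $\phi(r)\le0$ and $\int_0^r\phi=0$, while $\phi''$ is bounded. The trapezoidal rule gives $\phi(0)+\phi(r)=O(r^2)$. So both values are $O(r^2)$, and $\phi'(0)=O(r)$. But $\phi(0)=-\kappa(1-(e\cdot e_1)^2)$, so
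$$1-(e\cdot e_1)^2=O(r^2/\kappa)=O(r).$$
Hence $|\phi'(0)|\to\partial_1^3S=6$, a contradiction. This proves the claim.

Fix such a $b$. At the origin, $\partial_1^3v>0$ and $\partial_\tau\partial_1v=-1$. So $(0,0)$ is a fold, whose modes lie on the side $\tau>0$. Lemma 2.3 still confines the candidates to a fixed ball, so by compactness there are no others for small $|\tau|$. □

From now on we fix $b$, $f$ and $q$ for which both lemmas hold.

### 2.4 Waves can be prescribed along the paths

Let $N$ be large, $h=1/N$, and $E(x,s)=\exp(N\zeta\cdot x-N^2\delta s/2)$. For a real polynomial $\psi(s)$, the function $Ee^{iN\psi}w$ is caloric exactly when
$$\zeta\cdot\nabla w-i\psi'w=h\big(\partial_s-\tfrac12\Delta\big)w.\tag{3}$$
An *amplitude for $\psi$* is a complex-valued solution $w(x,s,h)$ of (3) that is real-analytic on a neighbourhood of $\mathbb R^D\times I\times\{0\}$. Amplitudes can be combined linearly and multiplied by $h$.

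Polynomials written $P(X,s)$ or $f_j(\cdot,s)$ have coefficients that are real-analytic in $s\in I$. The symbol $O_\ell$ denotes a real-analytic function of $(u,s,h)$ that vanishes to order at least $\ell$ at $(u,h)=(0,0)$, for every $s$.

**Lemma 2.5.** *For each $j$, let $f_j(\cdot,s)$ be a polynomial on $\mathbb R^{D-1}$ of degree at most $\ell_j\le6$. For every $\psi$ there is an amplitude with*
$$w(\gamma_j(s)+u,s,h)=h^{\ell_j}(\mathcal Ef_j)(u/h,s)+O_{\ell_j+1},\qquad j=1,\dots,J.\tag{4}$$
*If $\psi=0$, then $w|_{h=0}$ can be taken to be any polynomial $P(X,s)$ that satisfies (4) at $h=0$.*

The first term on the right of (4) is a homogeneous polynomial in $(u,h)$, so it makes sense at $h=0$.

*Proof.* We first produce a supply of amplitudes. For $\omega\in\mathbb C^{D-1}$ near $0$, let
$$\eta=\Big(N+\omega_1,\ \omega_2,\dots,\omega_{D-1},\ iNb\sqrt{1+(2h\omega_1+h^2\omega\cdot\omega)/b^2}\Big),\qquad \nu=\frac{e_1-ie_D}{\eta\cdot(e_1-ie_D)} .$$
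Then $\eta\cdot\eta=-N^2\delta$, $\ \eta\cdot\nu=1$ and $\nu\cdot\nu=0$. Direct differentiation shows that $e^{\eta\cdot x+\eta\cdot\eta\,s/2}\,\Gamma(s+\nu\cdot x)$ is caloric for every holomorphic $\Gamma$. Take $\Gamma=e^{iN\psi}g$, with $g$ holomorphic near $I$, and divide by $Ee^{iN\psi(s)}$. We obtain the solution
$$\exp\Big((\eta-N\zeta)\cdot x+iN\big[\psi(s+\nu\cdot x)-\psi(s)\big]\Big)\,g(s+\nu\cdot x)$$
of (3). Both $\eta-N\zeta$ and $\nu/h$ are holomorphic in $(\omega,h)$ near $0$. So this solution extends analytically to $h=0$, where it equals
$$\chi\,e^{\omega\cdot X}g(s),\qquad\chi=\exp\Big(\frac{i\psi'(s)(x_1-ix_D)}{1+b}\Big).$$
Differentiating in $\omega$ at $0$ and summing, we find for every polynomial $P(X,s)$ an amplitude equal to $\chi P$ at $h=0$.

The points $X(\gamma_j(s))$ are distinct. So the linear map $B(s)$ that sends a polynomial of sufficiently high degree to its Taylor polynomials of degree $6$ at these points is onto. It has the real-analytic right inverse $B^*(BB^*)^{-1}$. Since $\chi$ never vanishes, we can prescribe, for all $j$ and $s$, the Taylor polynomials of degree $6$ of $u'\mapsto(\chi P)(\gamma_j(s)+(u',0),s)$.

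Now, for $k=0,1,\dots,6$ in turn, add $h^k$ times an amplitude chosen to correct the coefficient of $h^k$ in these Taylor polynomials. The result satisfies (4) on the hyperplane $u_D=0$. If $\psi=0$ then $\chi=1$, and we may use the given $P$ at the step $k=0$.

It remains to extend (4) off the hyperplane. Expand
$$W(\xi,s,h)=w(\gamma_j(s)+h\xi,s,h)=\sum_kh^kW_k(\xi,s).$$
Here $h^kW_k(u/h,s)$ is the part of degree $k$ in $(u,h)$ of the Taylor series of $w$. Equation (3) becomes
$$A_\xi W=h\,(i\psi'-\gamma_j'\cdot\nabla_\xi)W+h^2\partial_sW .$$
If $W_0,\dots,W_{k-1}$ vanish, then $AW_k=0$, so $W_k$ is the extension under $\mathcal E$ of its restriction to $\xi_D=0$. By induction, $W_k=0$ for $k<\ell_j$ and $W_{\ell_j}=\mathcal Ef_j$. □

### 2.5 The modes can be prescribed in a bounded region

Write $X^j(s)=X(\gamma_j(s))$, and $z^j(s)$ for its first coordinate. We need a polynomial $P(X,s)$ with three properties:

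- (a) $P=C_6(X-X^j)+O(|X-X^j|^7)$ near each $X^j(s)$;
- (b) $P$ is monic as a polynomial in $z$;
- (c) $P$ and $\nabla P$ have no common zero in $\mathbb R^D\times I$ off the paths.

Take $P_0$ satisfying (a), by interpolation, and set
$$P=P_0+\prod_j(z-z^j)^{k_0}+\sum_\pi Q_\pi\,(a_\pi+a'_\pi\cdot X),\qquad Q_\pi=\prod_j(X-X^j)_{\pi(j)}^7 .$$
Here $\pi$ runs over all maps $\{1,\dots,J\}\to\{1,\dots,D-1\}$, and $a_\pi\in\mathbb C$, $a'_\pi\in\mathbb C^{D-1}$. For large $k_0$, (a) and (b) hold.

Off the paths some $Q_\pi$ is nonzero, so $(P,\nabla_XP)\in\mathbb C^D$ is a surjective affine function of the coefficients $(a,a')$. Its zeros $(x,s,a,a')$ off the paths therefore form a manifold of real codimension $2D>D+1$. The projection of this manifold to the space of coefficients has measure zero. Coefficients outside that projection give (c).

Put $R_k=R$ for $2\le k<D$, choose $R_D\ge2R$, and define
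$$t_k(x)=\frac{|x_1+ix_k|}{R_k}\quad(2\le k\le D),\qquad t=\max_kt_k,\qquad K=\{x:t(x)\le2\}.$$
The set $K$ is compact and convex. By (b), we can fix $R_D$ so large that $P\ne0$ on $K'\times I$, where $K'=K\cap\{t_D\ge\frac12\}$.

**Proposition 2.6.** *There is a family of real caloric polynomials $U$, of bounded degree, that is good on $K$. Every point of $K\times I$ outside the tubes is safe for $U$, and $\nabla U\ne0$ on $K'\times I$.*

*Proof.* Let $\tau_j(s)=c\,(s-\alpha_j)(\beta_j-s)$, with $c>0$ so small that $|\tau_j|\le\tau_0$ on $I$. Lemma 2.5 provides the following amplitudes.

- $w^0$ is an amplitude for $\psi=0$. It has data $C_6$, with $\ell=6$, on every path, and $w^0|_{h=0}=P$.
- $w^j$ is an amplitude for $\psi_j=-b\,e_D\cdot\gamma_j$. It has data $f-\tau_j(s)$, with $\ell=3$, on path $j$. It has data $0$, with $\ell=6$, on the other paths.

We build $w^j$ as a linear combination of fixed amplitudes for the data $f,1,s,s^2$, so that $\lambda$ enters only through finitely many coefficients. For $0<\theta\le1$, put
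$$w=w^0+\theta\sum_je^{iN\psi_j}w^j,\qquad U=\operatorname{Re}(Ew).$$
For small $h$, $U$ is caloric near $K\times I$. By lemma 2.3, applied in the variable $Nx$, a point is safe for $U$ if
$$h|\zeta\cdot\nabla w|+h^2|\nabla^2w|<c_0\big(|w|+h|\nabla w|\big).\tag{5}$$
Write $u=x-\gamma_j(s)$ and $r=|u|$. We treat three zones, choosing first constants $\Lambda\ge1$ and $r_0<r_1$, then $\theta$, and then $h$.

*Middle zone: $\Lambda h\le r\le r_0$.* Let
$$g=C_6(X(u))+\theta e^{iN\psi_j}C_3(X(u)),\qquad\Theta=r^6+\theta r^3 .$$
By (4),
$$r^k|\nabla^k(w-g)|\le C(\Lambda^{-1}+r_0)\,\Theta\qquad(k=0,1,2),$$
where $C$ does not depend on $\Lambda$, $r_0$, $\theta$ or small $h$. Also $\zeta\cdot\nabla g=0$ and $r^2|\nabla^2g|\le C\Theta$.

For complex $(a,a')\ne(0,0)$, the polynomial $aC_6+a'C_3$ and its gradient have no common zero $X\ne0$. Indeed, if the gradient vanishes at $X\neq 0$, every nonzero coordinate satisfies $2aX_k^3+a'=0$. This forces $aa'\ne0$, and each such coordinate contributes the same nonzero amount $-a'^2/4a$ to the value. By homogeneity and compactness,
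$$|g|+r|\nabla g|\ge c_1\Theta$$
for a constant $c_1>0$.

The left side of (5) is therefore at most $(h/r)\,C(\Lambda^{-1}+r_0)\Theta$. Since $h\le r$, the right side is at least
$$c_0\,(h/r)\big(c_1-C(\Lambda^{-1}+r_0)\big)\Theta .$$
Fix $\Lambda$ large and $r_0$ small so that (5) holds. We also require that the candidates in lemma 2.4 lie in the open ball of radius $\Lambda$.

*Outer zone: $x\in K$ is at distance at least $r_0$ from every $\gamma_j(s)$.* As $\theta,h\to0$, the function $w$ and its spatial derivatives converge uniformly to those of $P$. We have $\zeta\cdot\nabla P=0$, and $|P|+|\nabla P|$ is bounded below by (c). Dividing (5) by $h$, we see that it holds for all small $\theta$ and $h$.

Moreover, $|\operatorname{Re}(a\zeta)|\ge|a|$ for every complex $a$, so $|\nabla U|\ge|E|(N|w|-|\nabla w|)$. This is positive on $K'\times I$ for small $\theta$ and $h$. Fix such a $\theta$.

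*Inner zone: $x=\gamma_j(s)+h\xi$ with $|\xi|\le\Lambda$.* The choice of $\psi_j$ makes $E(\gamma_j(s),s)e^{iN\psi_j(s)}$ positive. Hence
$$\frac{U(\gamma_j(s)+h\xi,s)}{\theta h^3|E(\gamma_j(s),s)|}=\operatorname{Re}\Big(e^{\zeta\cdot\xi}\,\frac{e^{-iN\psi_j}w}{\theta h^3}\Big).$$
By (4), the term $w^j$ contributes $v(\xi,\tau_j(s))+O(h)$, and this estimate can be differentiated in $\xi$ and $s$. Every other term is $O(h^3)$ in the same sense, multiplied by a phase factor that depends only on $s$ and has derivative $O(N)$.

The quotient thus converges to $v(\xi,\tau_j(s))$ in the seminorm of lemma 2.2. The zeros of $\tau_j$ are simple, so by lemma 2.4 the limit has only regular candidates. Its modes form one arc over $(\alpha_j,\beta_j)\cap I$. By lemma 2.2, $U$ is good on $K$ for small $h$. Fix such an $h$.

Finally we replace $U$ by a polynomial. On a convex open set, every smooth solution of a homogeneous linear equation with constant coefficients is a $C^\infty$ limit of sums of solutions of the form polynomial times exponential (Hörmander, 1983, theorem 7.3.6). Such solutions are entire. For the diffusion equation, their homogeneous Taylor components are caloric polynomials when $x$ has weight $1$ and $s$ has weight $2$. We approximate in this way each of the finitely many functions spanning the family $U$, and take real parts. All the asserted properties survive small perturbations. □

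### 2.6 The modes can be prescribed in the whole space

The polynomial $U$ may have many modes outside $K$. We remove them with a harmonic polynomial that is negligible on the tubes and dominant outside $K$. Safety ensures that no mode is created in between.

**Proposition 2.7.** *There are $d\ge1$ and a family of real caloric polynomials $W$ that is good on $\mathbb R^D$, such that $W(\cdot,0)>0$ and $W(x,s)=|x|^{2d}+(\text{terms of lower degree in }x)$.*

*Proof.* Let
$$H_n(x)=\sum_{k=2}^D\operatorname{Re}\Big[\Big(\frac{x_1+ix_k}{R_k}\Big)^n\Big].$$
This is harmonic and independent of $s$, hence caloric. Wherever $\nabla^2(U+H_n)\preceq0$, we have
$$|\nabla^2(U+H_n)|\le|\Delta U|.\tag{6}$$
At such points $|\nabla^2H_n|$ is therefore bounded by a fixed polynomial in $|x|$. On the other hand, the entries $(1,k)$ and $(k,k)$ of $\nabla^2H_n$ come from the $k$th term alone. This gives $|\nabla^2H_n|\ge c\,t^{\,n-2}$, with $c>0$ independent of $n\ge2$. As $t$ is comparable to $|x|$, it follows that for large $n$ the matrix $\nabla^2(U+H_n)$ has a positive eigenvalue wherever $t\ge2$.

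Suppose that $U+H_n$ has a candidate outside the tubes for arbitrarily large $n$. These candidates lie in $K\times I$, and by (6) the matrices $\nabla^2H_n$ are bounded at them. Euler's identity
$$\nabla H_n=\frac{(\nabla^2H_n)\,x}{n-1}$$
shows that $\nabla H_n\to0$ there. Pass to a subsequence along which the points and the parameters $\lambda$ converge. The limit is a critical point of $U$ outside the tubes, so it has $t_D<\frac12$.

Near this point, the last term of $H_n$ tends to zero with its derivatives, and the other terms do not involve $x_D$. So $\nabla^2H_n\,e_D\to0$, and (6) gives $|\nabla^2U\,e_D|\le|\Delta U|$ in the limit. This contradicts safety.

The tubes lie over a ball of radius less than $R$, on which $H_n\to0$ with all derivatives. Thus $U+H_n$ is good on $\mathbb R^D$ for large $n$. Fix such an $n$.

Choose $2d$ greater than the degree of $U+H_n$, and let $V(\cdot,s)=G_s*|\cdot|^{2d}$. This is a caloric polynomial, convex in $x$ for $s\ge0$, with leading term $|x|^{2d}$. Add a small positive multiple of $V$ to $U+H_n$. On $K$ this preserves goodness. Outside $K$ the Hessian keeps a positive eigenvalue, by convexity. Multiplying by a positive constant and adding a large constant gives $W$. □

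### 2.7 The modes can be realised by finitely many points

*Proof of theorem 2.1.* We first bend $W$ down, far from the origin, into a crater whose rim has a single highest point.

Let $k(r)$ be a smooth convex function that is zero on $[0,2]$ and positive beyond. Put
$$\varphi(x)=e^{-k(|x-e_1|)},\qquad F(x)=|x|^{2d}\varphi(x).$$
Then $\varphi=1$ on the unit ball. At a critical point $x\ne0$ of $F$, the vectors $x$ and $x-e_1$ are parallel, so $x$ lies on the first axis. On each half-axis, $\log F$ has negative second derivative and exactly one critical point. There the second derivative of $\log F$ in every transverse direction is
$$\frac{2d}{|x|}\Big(\frac1{|x|}-\frac1{|x-e_1|}\Big).$$
This is negative at the point on the positive half-axis and positive at the other. So, away from the origin, the only candidate of $F$ is one nondegenerate mode $x_*$, with $|x_*|>1$.

Choose $L\ge3$ such that $x\cdot\nabla F<0$ for $|x|\ge L-1$, and let $Q=[-L,L]^D$. For large $T$ define
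$$\rho(x)=W(x,0)\,\varphi(x/T)\,\mathbf 1_Q(x/T),\qquad u_T(\cdot,s)=G_s*\rho .$$
We locate the candidates of $u_T$ in four regions.

(i) *The ball $|x|\le T/2$.* We have $W(\cdot,s)=G_s*W(\cdot,0)$. The difference $\rho-W(\cdot,0)$ vanishes for $|x|\le T$ and is polynomially bounded. So $u_T-W\to0$ with all derivatives, uniformly on this ball, as $T\to\infty$. Since $|\nabla W|\ge1$ outside a fixed ball, $u_T$ is good on $\{|x|\le T/2\}$ for large $T$.

For the next two regions, rescale:
$$T^{-2d}u_T(Tx,s)=\big(G_{s/T^2}*(F_T\mathbf 1_Q)\big)(x),\qquad F_T=T^{-2d}W(T\,\cdot\,,0)\,\varphi .$$
Here $F_T>0$, and $F_T\to F$ with all derivatives on $Q$.

(ii) *The shell $\frac12\le|x|\le L-1$, in rescaled coordinates.* The rescaled function converges to $F$ in $C^2$, uniformly in $s$. So at each scale it has exactly one candidate here, a nondegenerate mode near $x_*$.

(iii) *The rest of $Q$, in rescaled coordinates.* The product of $x$ with the gradient of the rescaled function is
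$$\int_Qx\cdot\nabla F_T(\mu)\,G_{s/T^2}(x-\mu)\,d\mu-\int_{\partial Q}F_T(\mu)\,x\cdot\mathbf n(\mu)\,G_{s/T^2}(x-\mu)\,dS(\mu),$$
where $\mathbf n$ is the outer normal. For $\mu$ within a small fixed distance of $x$, we have $x\cdot\nabla F_T(\mu)\le-c<0$ in the first integral and $x\cdot\mathbf n(\mu)\ge0$ in the second. That part of $Q$ carries at least $2^{-D-1}$ of the Gaussian mass for large $T$. The remaining contributions tend to zero uniformly. So the expression is negative, and there are no critical points.

(iv) *The exterior of $TQ$.* A critical point of the blurring of a positive measure is a weighted mean of its support. So there are none outside $TQ$.

Fix a large $T>2/\varepsilon$. The candidates of $u_T$ are the arcs in the tubes, together with one arc of nondegenerate modes over all of $I$, at distance more than $1/\varepsilon$ from the origin.

Normalise $\rho=\rho_\lambda$ to a probability density. It is positive on the cube $TQ$ and jointly continuous there in $(\lambda,x)$. Its successive conditional quantile functions define a homeomorphism $\Phi_\lambda:[0,1]^D\to TQ$ that carries Lebesgue measure to $\rho_\lambda$ (Rosenblatt, 1952). This map is jointly continuous in its argument and $\lambda$.

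Take as centroids the images under $\Phi_\lambda$ of the centres of $M$ equal subcubes of $[0,1]^D$. Then $p$ and its derivatives are Riemann sums. As $M\to\infty$, they converge to $G_s*\rho_\lambda$ and its derivatives, uniformly in $x\in TQ$, $s\in I$ and $\lambda$. By lemma 2.2 and (iv), for large $M$ the mixture has the same pattern of modes in all of $\mathbb R^D$.

The vector $\Psi(\lambda)$ of the scales of its folds is continuous, and $|\Psi(\lambda)-\lambda|_\infty<\varepsilon_1$. So $\lambda\mapsto\lambda^*+\lambda-\Psi(\lambda)$ maps the parameter cube continuously into itself. By Brouwer's theorem it has a fixed point, at which $\Psi(\lambda)=\lambda^*$. The corresponding centroids have all the required properties. □

### 2.8 The distant mode is not needed for families on a hyperplane

In theorem 2.1 one mode lasts through the whole interval. A simpler construction, based on a ridge, shows that this is not a general law either.

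**Theorem 2.8.** *Let $D\ge2$. Let $f(x',s)$ be a real polynomial on $\mathbb R^{D-1}\times\mathbb R$ whose candidates over $I$ are regular. Suppose that $x'\cdot\nabla f<0$ for all $s\in I$ and all $x'$ outside some ball. Then there are finitely many equally weighted centroids in $\mathbb R^D$ for which the candidates of $p$ over $I$ are regular, and its arcs and folds correspond bijectively to those of $f$. They can be made arbitrarily close to the arcs and folds of $f$, placed in the hyperplane $x_D=0$.*

*Proof.* Let $\Delta'$ be the Laplacian in $x'$. The finite sum
$$\tilde f=\sum_{n\ge0}\frac{x_D^{2n}}{(2n)!}\,(2\partial_s-\Delta')^nf$$
is caloric, is even in $x_D$, and equals $f$ on $x_D=0$. Let $k\ge2$ bound its degree. Put $d=3k$ and $V=G_s*|\cdot|^{2d}$, and for small $\theta>0$ define the caloric polynomial
$$W=-x_D^2-s+\theta\tilde f-\theta^2V .$$

For $|x|\ge\theta^{-1/(2k)}$, we have $x\cdot\nabla W\le C|x|^k-\theta^2|x|^{6k}<0$. For $|x|\le\theta^{-1/(2k)}$, we have $\partial_D^2W\le-2+C\theta^{1/2}<0$. As $W$ is even in $x_D$, its critical points lie on $x_D=0$, where its Hessian is block diagonal.

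The candidates of $W$ are therefore those of $f-\theta V|_{x_D=0}$. Since $V$ increases radially, they lie in a fixed ball, and lemma 2.2 applies as $\theta\to0$.

Now repeat section 2.7 with $L=3$ and
$$\rho(x)=\big(CT^{2d}+W(x,0)\big)\mathbf 1_Q(x/T),$$
where $C$ is large enough that $F=C-\theta^2|x|^{2d}$ is positive on $Q$. This $F$ is the rescaled limit, and it has no critical point away from the origin. So region (ii) contributes no mode. The other regions and the discretisation are treated as before. □

For example, take $D=2$ and $\partial_xf=-x^3+x+a(s)$, where $a$ increases linearly from $-1$ to $1$ on $I$. We obtain a planar point set whose blurring is unimodal at both $s_0$ and $s_1$. In between, a second mode is created and the original one is annihilated.

## 3 Related results

### 3.1 Scale-space theory

Lifshitz and Pizer (1990) showed that blurring a planar image can create a maximum. Their example, two hills joined by a narrow ramp, is the origin of the ridge in section 2.8. Damon (1995) classified the generic local transitions of solutions of the diffusion equation and showed that creations are among them. His classification describes individual events. Theorem 2.1 shows that, for modes, finitely many such events can be assembled freely, even when the image is a finite sum of equal deltas.

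### 3.2 Gaussian mixtures and kernel density estimates

Duistermaat's equilateral triangle, studied by Carreira-Perpiñán and Williams (2003b), has a fourth mode over a short range of scales. Okahara and Kobayashi (2026) proved that four is the maximum for three homoscedastic components. Edelsbrunner et al. (2013) analysed regular simplices and their products, and obtained a superlinear number of modes.

Other work concerns a single scale. It includes bounds on the number of modes (Améndola et al., 2020; Nguyen, 2026) and a proof that this number is always finite (Améndola and Rodriguez, 2026). These results count modes in terms of $M$. Ours leaves $M$ free and prescribes the history of the modes.

### 3.3 Approximation theorems for the diffusion equation

The closest earlier result is that of Enciso et al. (2019). They proved global approximation theorems for parabolic equations, extending the Runge theorem of Jones (1975). With them, they constructed solutions having a local maximum that follows a prescribed curve for all time, up to a small error. The scheme of building a local solution, approximating it, and appealing to stability is theirs.

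An approximation argument controls a solution only near the set where it was prescribed, so it cannot by itself give an upper bound on the number of modes. Theorem 2.1 is confined to a compact interval, but it accounts for every mode in the space and gives exact scales of birth and death. The exponentials $e^{N\zeta\cdot x}$ with complex $\zeta$ are adapted from the complex geometrical optics solutions used in inverse problems (Sylvester and Uhlmann, 1987).

## 4 Applications

### 4.1 The number of modes as a function of the bandwidth

**Corollary 4.1.** *Let $D\ge2$, and let $n:I\to\{1,2,\dots\}$ be a step function with finitely many jumps, all interior to $I$. There is a finite set in $\mathbb R^D$ whose Gaussian kernel density estimate has exactly $n(s)$ modes at every $s\in I$ other than the jumps.*

*Proof.* Away from the jumps, $n-1$ is a finite sum of indicator functions of open intervals. Extend those that reach an endpoint of $I$ beyond it, and apply theorem 2.1 with any paths. □

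Silverman's (1981) test of multimodality rests on a critical bandwidth, above which the estimate has at most $k$ modes and below which it has more. By corollary 4.1, in the plane these two regimes can alternate any finite number of times, at prescribed bandwidths.

This behaviour is stable under sampling. Apply the fixed-point argument of section 2.7 to $G_s*\rho_\lambda$ itself, and draw the centroids independently from the resulting density. Their empirical measures converge weakly, almost surely, and are supported in a fixed cube. So the estimates converge with all derivatives on that cube. By lemma 2.2, almost surely every sufficiently large sample displays the prescribed pattern, with scales of birth and death converging to the prescribed ones.

### 4.2 Scale-space clustering

Hierarchical mean shift finds the modes at one scale by starting from those found at the previous scale. It ignores creations, which in practice appear rare and brief (Carreira-Perpiñán, 2015). No worst-case guarantee of this kind is possible. Take $J$ large, every $\alpha_j$ just above $s_0$, and every $\beta_j>s_1$. An algorithm that continues the single mode present at $s_0$ then finds only one of $J+1$ modes over almost all of $I$, however large $s_1/s_0$ is.

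The geometry of the paths is equally unrestricted. In the plane, for instance, the modes other than $x^0$ can trace out any braid as the scale increases.

## 5 Conclusion

For $D\ge2$ and a compact range of positive scales, the modes of a blurred point set can follow any finite collection of paths, to any accuracy and with exact lifetimes, accompanied by just one distant mode. On such a range, no restriction on the number of modes replaces the one-dimensional monotonicity theorem.

The construction is qualitative. It does not prescribe the heights of the modes or the other critical points, and it says nothing about typical data. We do not know how many centroids a given pattern requires, or which patterns remain possible when the modes must be pronounced. We also do not know whether the distant mode can always be omitted when the lifetimes cover $I$.

## References

C. Améndola, A. Engström, and C. Haase. Maximum number of modes of Gaussian mixtures. *Information and Inference*, 9(3):587–600, 2020.

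C. Améndola and J. I. Rodriguez. A ridgeline correspondence criterion: the number of modes of a Gaussian mixture is finite. arXiv:2608.28558, 2026.

M. Á. Carreira-Perpiñán. A review of mean-shift algorithms for clustering. arXiv:1503.00687, 2015.

M. Á. Carreira-Perpiñán and C. K. I. Williams. On the number of modes of a Gaussian mixture. Technical report, Feb. 2003a.

M. Á. Carreira-Perpiñán and C. K. I. Williams. An isotropic Gaussian mixture can have more modes than components. Technical report, School of Informatics, University of Edinburgh, 2003b.

J. Damon. Local Morse theory for solutions to the heat equation and Gaussian blurring. *J. Diff. Equations*, 115(2):368–401, 1995.

H. Edelsbrunner, B. T. Fasy, and G. Rote. Add isotropic Gaussian kernels at own risk: more and more resilient modes in higher dimensions. *Discrete Comput. Geom.*, 49(4):797–822, 2013.

A. Enciso, M. Á. García-Ferrero, and D. Peralta-Salas. Approximation theorems for parabolic equations and movement of local hot spots. *Duke Math. J.*, 168(5):897–939, 2019.

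L. Hörmander. *The Analysis of Linear Partial Differential Operators I*. Springer-Verlag, Berlin, 1983.

B. F. Jones, Jr. An approximation theorem of Runge type for the heat equation. *Proc. Amer. Math. Soc.*, 52:289–292, 1975.

L. M. Lifshitz and S. M. Pizer. A multiresolution hierarchical approach to image segmentation based on intensity extrema. *IEEE Trans. on Pattern Anal. and Machine Intel.*, 12(6):529–540, 1990.

H. D. Nguyen. Bounds on the number of modes of a Gaussian mixture density. arXiv:2605.15531, 2026.

R. Okahara and K. Kobayashi. Three homoscedastic Gaussian components have at most four modes. arXiv:2610.15369, 2026.

M. Rosenblatt. Remarks on a multivariate transformation. *Ann. Math. Statist.*, 23(3):470–472, 1952.

B. W. Silverman. Using kernel density estimates to investigate multimodality. *Journal of the Royal Statistical Society, B*, 43(1):97–99, 1981.

J. Sylvester and G. Uhlmann. A global uniqueness theorem for an inverse boundary value problem. *Annals of Mathematics*, 125(1):153–169, 1987.
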